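\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\op}{^{[\perp]}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Exact stability indices of semidefinite and Lagrangian invariant subspaces of $\Delta$-Hermitian and Hamiltonian matrices under the sign condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best H\"older exponents under structured perturbations are determined for invariant maximal semidefinite subspaces of complex $\Delta$-Hermitian matrices and for invariant Lagrangian subspaces of complex and real Hamiltonian matrices. The real (respectively, imaginary) eigenvalues must satisfy the sign condition of Ran and Rodman, and may have any number of Jordan blocks. The perturbations need not be generic; in the Lagrangian case the perturbed matrix is required to have an invariant Lagrangian subspace. An eigenvalue whose largest block has size $m$ contributes the exponent $1/\max\{2,m-1\}$ in the complex Lagrangian case. In the semidefinite case it contributes $1/m$ if all block sizes have the same parity, and otherwise $1/\alpha$ with an explicit integer $\alpha$ between $2m-4$ and $2m-1$.
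\end{abstract}

\section{Introduction}
Hermitian solutions of algebraic Riccati equations correspond to invariant Lagrangian subspaces of Hamiltonian matrices \cite{FreMX02,LanR95}. For a general $\Delta$-Hermitian matrix the same role is played by the invariant maximal semidefinite subspaces \cite{GohLR05}. In critical problems, for instance on the boundary of passivity, such a subspace contains only a part of the root subspace of a defective eigenvalue. A perturbation of size $\eps$ may then move it by a fractional power $\eps^{1/\alpha}$. The smallest $\alpha$ for which a bound of this order holds is the stability index of the subspace.

For unstructured perturbations the index was found by Ran, Rodman and Rubin \cite{RanRR93}; see \cite{RanR94} for real matrices. For structured perturbations, Ran and Rodman \cite{RanR84,RanR88} showed that continuity of the subspace is governed by the sign condition, which is recalled in Section~\ref{sec2}. They studied the rate for Lagrangian subspaces in \cite{RanR08} and stated open problems on the exact index. Symplectic matrices are treated in \cite{MehMRR09}. Another line of work describes the eigenvalues and subspaces of $C+tD$ by fractional powers of $t$ \cite{Lid66,MehX23,MorBO97,Xu23}. Our starting point is the paper of Xu \cite{Xu25}, where structured expansions are derived for $\Delta$-Hermitian and Hamiltonian matrices and a fixed generic direction $D$. Such expansions do not give the index, which requires bounds that are uniform over all directions.

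In this paper we compute the contribution to the index of every real eigenvalue of a complex $\Delta$-Hermitian matrix, and of every imaginary eigenvalue of a Hamiltonian matrix, that satisfies the sign condition. The other eigenvalues lead to the unstructured problem. Let $m$ be the largest size of a Jordan block of the eigenvalue.
\begin{itemize}
\item For maximal semidefinite subspaces the contribution is $m$ if all block sizes have the same parity. Otherwise it is one of $2m-4,\ldots,2m-1$, and Theorem~\ref{thmS} says which. For example, a $5\times5$ matrix with one real eigenvalue and blocks of sizes $4$ and $1$ has index $6$, although its eigenvalues move by only $O(\eps^{1/4})$.
\item For Lagrangian subspaces, under perturbations for which such a subspace still exists, the contribution is $\max\{2,m-1\}$ (Theorem~\ref{thmL}).
\item For real Hamiltonian matrices and real subspaces the same is true, except at the eigenvalue $0$. There the contribution is $m$ if $m$ is a power of two, and $m-1$ or $m-2$ otherwise (Theorem~\ref{thmR}).
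\end{itemize}
The last two results determine the index of conditional stability of \cite{RanR08} for complex and real Hamiltonian matrices under the sign condition. The other real structures of \cite{RanR08} are not considered.

The proofs use the diagonal scaling of \cite{Lid66,MorBO97,Xu23}, but each Jordan block gets its own scale, chosen from the perturbation. The scales are separated by Schur complements, as for the graded matrices of \cite{SteZ91}. The use of traces and sums of roots of unity in lower bounds follows \cite{RanRR93}.

Section~\ref{sec2} contains the definitions and the scaling lemmas. Section~\ref{sec3} deals with $\Delta$-Hermitian matrices, and Section~\ref{sec4} with Hamiltonian matrices and Riccati equations. Section~\ref{sec5} concludes.

We write $\Lambda(A)$ for the spectrum of $A$, $\|A\|$ for its spectral norm, and $\imath$ for the imaginary unit. The gap $\theta(M,\wt M)$ between two subspaces is the norm of the difference of their orthogonal projectors. The symbol $O(\cdot)$ denotes an upper bound up to a constant, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

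\section{Preliminaries}\label{sec2}
Let $\Delta$ be Hermitian and invertible, and put $[x,y]=y^\ast\Delta x$. From now on orthogonality of vectors refers to this form, and $M\op$ is the orthogonal companion of $M$. A matrix $C$ is \emph{$\Delta$-Hermitian} if $\Delta C=C^\ast\Delta$. A subspace is \emph{nonpositive}, \emph{nonnegative} or \emph{neutral} if $[x,x]$ is $\le0$, $\ge0$ or $=0$ on it. It is \emph{Lagrangian} if it is neutral and has half the dimension of the space. By the Cauchy--Schwarz inequality, a neutral vector in a semidefinite subspace is orthogonal to that subspace.

Let $J_n=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$. A matrix $H$ is \emph{Hamiltonian} if $C=-\imath H$ is $\Delta$-Hermitian for $\Delta=-\imath J_n$. We consider three problems.
\begin{enumerate}
\item[(S)] The subspaces are maximal nonpositive (or maximal nonnegative). All $\Delta$-Hermitian matrices are admissible; each has such an invariant subspace \cite{GohLR05}.
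\item[(L)] The subspaces are Lagrangian. The admissible matrices are the $\Delta$-Hermitian matrices that have an invariant Lagrangian subspace.
\item[(R)] The subspaces are Lagrangian and real, that is, closed under conjugation. The admissible matrices are $-\imath H$, where $H$ is real Hamiltonian and has such an invariant subspace.
\end{enumerate}
Let $C$ be admissible, let $M$ be a $C$-invariant subspace of the given class, and let $\alpha\ge1$. Then $M$ is \emph{$\alpha$-stable} if there is a constant $K_0$ such that every admissible $\wt C$ near $C$ has an invariant subspace $\wt M$ of the same class with
\[
\theta(M,\wt M)\le K_0\|\wt C-C\|^{1/\alpha}.
\]
The smallest such $\alpha$ is the \emph{index} of $M$. Unstructured $\alpha$-stability is defined likewise, with all matrices and subspaces allowed.

Let $\cR_\omega$ be the root subspace of $C$ for $\omega$, and let $\cU$ be the sum of the $\cR_\omega$ with $\im\omega>0$. We use the condition
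\begin{enumerate}
\item[(U$_\alpha$)] $M\cap\cU$ is $\alpha$-stable for $C|_\cU$ in the unstructured sense.
\end{enumerate}
In problem (R) this refers to real perturbations of $H|_\cU$ and real subspaces. Condition (U$_\alpha$) is the subject of \cite{RanR94,RanRR93}. It holds for all $\alpha\ge1$ if $M\cap\cU$ is a sum of root subspaces \cite{SteS90}.

\begin{lemma}\label{lemloc}
$M$ is $\alpha$-stable if and only if {\rm(U$_\alpha$)} holds and, for every real eigenvalue $\omega$ of $C$, the subspace $M\cap\cR_\omega$ is $\alpha$-stable for $C|_{\cR_\omega}$. The problem on $\cR_\omega$ has the same type as the original one, except that {\rm(R)} becomes {\rm(L)} when $\omega\ne0$.
\end{lemma}
\begin{proof}
Let $\cU'$ be the spectral subspace for the lower half plane. The whole space is the orthogonal sum of $\cU\oplus\cU'$ and the $\cR_\omega$ with $\omega$ real. Let $P_i$ be the spectral projectors onto $\cU$, $\cU'$ and these $\cR_\omega$, let $\wt P_i$ be the nearby spectral projectors of $\wt C$, and put $U_0=\sum\wt P_iP_i$. Then $\Delta^{-1}U_0^\ast\Delta U_0=\sum P_i\wt P_iP_i$ commutes with each $P_i$. Hence
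\[
U=U_0(\Delta^{-1}U_0^\ast\Delta U_0)^{-1/2}=I+O(\|\wt C-C\|)
\]
preserves the form and maps the range of $P_i$ onto that of $\wt P_i$; compare \cite[Section 3]{Xu25}. In problem (R) it is real. So it suffices to consider perturbations that commute with all $P_i$.

An invariant subspace then splits, and it belongs to the given class exactly when its parts in the orthogonal summands do. The subspaces $\cU$ and $\cU'$ are neutral and dual to each other. Thus the matrix on $\cU$ is arbitrary and determines the matrix on $\cU'$, and $M\cap\cU'$ is the annihilator of $M\cap\cU$. In (R), conjugation maps $\cR_\omega$ onto $\cR_{-\omega}$. For $\omega\neq0$ the data on $\cR_\omega$ are therefore free of reality constraints and determine those on $\cR_{-\omega}$.
\end{proof}

We now work on one root subspace $V=\cR_\omega$ with $\omega$ real, and put $N=(C-\omega I)|_V$. The canonical form \cite{GohLR05,Tho91} can be written as follows.

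\begin{proposition}\label{procan}
Let $m_j$ be the sizes of the Jordan blocks of $N$ and $h_j=(m_j-1)/2$. There are signs $\sigma_j=\pm1$ and a basis $e_{j,w}$ of $V$, $w=-h_j,-h_j+1,\ldots,h_j$, such that
\[
Ne_{j,w}=e_{j,w+1}\quad(e_{j,h_j+1}=0),\qquad [e_{j,w},e_{j,-w}]=\sigma_j,
\]
and all other products of basis vectors vanish.
\end{proposition}

The eigenvalue satisfies the \emph{sign condition} if $\sigma_j=\sigma_l$ whenever $m_j-m_l$ is even. We assume this throughout, and we may then take all $\sigma_j=1$. Indeed, replacing $\Delta$ by $-\Delta$ changes all signs. Replacing $N$ by $-N$ and $e_{j,w}$ by $(-1)^{\lfloor w\rfloor}e_{j,w}$ changes the signs of the even blocks only. Moreover $M\mapsto M\op$ is bi-Lipschitz and exchanges invariant maximal nonnegative and nonpositive subspaces. So we consider nonpositive subspaces only. The maximal ones include the Lagrangian subspaces.

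Put $m=\max m_j=m_1$ and $h=h_1$. We choose the norm for which the basis is orthonormal, write $x_{j,w}$ for the coordinates of $x$, and write $N_j$ for the $j$th block of $N$. We call $w$ the \emph{weight} of $e_{j,w}$. The basis vectors of positive, zero and negative weight span $V_+$, $V_0$ and $V_-$. A matrix entry that maps weight $w$ to weight $u$ has \emph{order} $1+w-u$. The entries of $N$ have order $0$, and no order exceeds $m$.

\begin{lemma}\label{lemgraph}
Suppose that $S-N$ has only entries of positive order.
\begin{enumerate}
\item[(a)] If $0\ne v\in V_-$ has highest weight $-w$, then $[S^{2w}v,v]>0$.
\item[(b)] Every $S$-invariant nonpositive subspace $M$ satisfies $M\cap V_-=\{0\}$.
\item[(c)] A maximal nonpositive subspace with $M\cap V_-=\{0\}$ is the graph of a map $Y:V_+\to V_0\oplus V_-$.
\end{enumerate}
Parts {\rm(a)} and {\rm(b)} remain true if some blocks of size one have the sign $-1$.
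\end{lemma}
\begin{proof}
The vector $S^{2w}v$ is $\sum_jv_{j,-w}e_{j,w}$ plus terms of lower weight. So $[S^{2w}v,v]=\sum_j|v_{j,-w}|^2>0$. A vector in $M\cap V_-$ is neutral, hence orthogonal to $M$, and (b) follows from (a). For (c), a nonpositive vector in $V_0\oplus V_-$ lies in $V_-$, and $\dim M=\dim V_+$.
\end{proof}

For $\delta>0$ and $\lambda_j\ge1$ put $\tau_j=\delta\lambda_j$ and $De_{j,w}=\tau_j^{-w}e_{j,w}$. The matrix $D$ preserves the form. For a $\Delta$-Hermitian $E$ define
\begin{equation}\label{scal}
\wh C=\delta^{-1}D^{-1}(N+E)D=\bigoplus_j\lambda_jN_j+\wh E .
\end{equation}
The graph of $Y$ is invariant under $N+E$ exactly when the graph of $\wh Y=D^{-1}YD$ is invariant under $\wh C$. For the entries from $e_{j,w}$ to $e_{l,u}$,
\begin{equation}\label{entries}
\wh E_{lu,jw}=\delta^{-1}\tau_j^{-w}\tau_l^{u}E_{lu,jw},\qquad
Y_{lu,jw}=\tau_j^{w}\tau_l^{-u}\wh Y_{lu,jw}.
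\end{equation}

All upper bounds will be proved along sequences with $\|E\|\le\eps\to0$, and the sequence index is suppressed. A bound holds uniformly if every such sequence has a subsequence on which it holds. We therefore pass to subsequences freely, and assume that subspaces and bounded quantities converge. By Lemma~\ref{lemgraph}(c), maximal nonpositive subspaces are eventually graphs of bounded maps if their limit meets $V_-$ trivially.

\begin{lemma}\label{lemprior}
If $\|E\|\le\eps$ and $\eps$ is small, every invariant maximal nonpositive subspace of $N+E$ is the graph of a map $Y$ with
\[
Y_{lu,jw}=O(\eps^{(w-u)/m}).
\]
In particular, $V_+$ is the only such subspace of $N$.
\end{lemma}
\begin{proof}
Take $\delta=\eps^{1/m}$ and all $\lambda_j=1$. An entry of $\wh E$ of order $r$ is at most $\eps^{1-r/m}$ in modulus. So $\wh C$ converges to a matrix as in Lemma~\ref{lemgraph}, and $\wh Y$ is bounded. Now use \eqref{entries}.
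\end{proof}

The uniqueness statement is known from \cite{RanR84}. For small $Y$, the gap between its graph and $V_+$ is $\asymp\|Y\|$.

For sharper bounds we use a smaller $\delta$. Call a bounded sequence of matrices a \emph{remainder} if its entries with $w<0$ or $u>0$ tend to zero. Remainders are denoted by $R$. Their limits have only entries of positive order.

\begin{lemma}\label{lemrem}
Let $\beta\ge(m+1)/2$, $\delta=\eps^{1/\beta}$ and $\tau_j\to0$ for all $j$. Then the entries of $\wh E$ of order at most $\beta$ form a remainder. A term $O(\eps^2)$ in $E$ contributes $o(1)$ to $\wh E$.
\end{lemma}
\begin{proof}
If $w\ge0\ge u$, the entry is at most $\eps\delta^{-(1+w-u)}\le1$ in modulus. If $w<0$, it is at most $\eps\delta^{-1-h}\tau_j^{-w}\le\tau_j^{-w}\to0$, and the case $u>0$ is symmetric. Finally $\eps^2\delta^{-m}\to0$.
\end{proof}

The entries of higher order may be unbounded. They are handled by the next lemma.

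\begin{lemma}\label{lemgraded}
Let $V=V^1\oplus\dots\oplus V^g$ be fixed, and let $L=\bigoplus\ell_iI$ with $\ell_i>0$ and $\ell_i/\ell_{i+1}\to\infty$. Suppose that $K=L^{-1/2}\wh CL^{-1/2}$ converges, and that the compression $K_i$ of its limit to $V^1\oplus\dots\oplus V^i$ is invertible for $i<g$. Let $S_1=K_1$, and for $i>1$ let $S_i$ be the Schur complement of $K_{i-1}$ in $K_i$. Then every limit of $\wh C$-invariant subspaces has the form $M^1\oplus\dots\oplus M^g$, where $M^i\subseteq V^i$ is $S_i$-invariant.
\end{lemma}
\begin{proof}
Fix $i$ and write $(\ell_iL^{-1})^{1/2}=G_1G_2$, where $G_1$ and $G_2$ are the blockwise minimum and maximum of this matrix and $I$. Then
\[
(\zeta I-\ell_i^{-1}\wh C)^{-1}=G_1\bigl(\zeta G_1^2-G_2^{-1}KG_2^{-1}\bigr)^{-1}G_1 .
\]
Here $G_1$ tends to the projector onto $V^i\oplus\dots\oplus V^g$, and $G_2^{-1}$ to the projector onto $V^1\oplus\dots\oplus V^i$. For $\zeta\notin\Lambda(S_i)\cup\{0\}$ the right side therefore tends to $0\oplus(\zeta I-S_i)^{-1}\oplus\zeta^{-1}I$. The limit subspace is invariant under this matrix, and so under the coefficients of its expansion at $\zeta=\infty$. The first two are the projector onto $V^i\oplus\dots\oplus V^g$ and $0\oplus S_i\oplus0$.
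\end{proof}

We call the $V^i$ \emph{groups} and the $\ell_i$ their \emph{scales}. The last group, which may be empty, will have scale $1$ and is called \emph{slow}; the others are \emph{fast}. If every group is a union of blocks and every $S_i-N|_{V^i}$ has only entries of positive order, then Lemmas~\ref{lemgraph} and~\ref{lemgraded} show that $\wh Y$ is bounded and that its limit is block diagonal with respect to the groups.

A $\Delta$-Hermitian matrix $E$ is determined by its Hermitian form $[Ex,x]$. Let $\Gamma_j$, $\Gamma'$ and $\Gamma''$ have the forms
\[
|x_{j,h_j}|^2,\qquad 2\re(x_{1,h}\bar x_{1,h-1}),\qquad 2\re(x_{1,h}\bar x_{2,h_2}),
\]
and put $\Gamma=\Gamma_1$. Their entries have orders $m_j$, $m-1$ and $(m+m_2)/2$. Listing the cycles in the directed graph of the matrix shows that, for $m\ge3$ or $b=0$, the characteristic polynomial of $N+a\Gamma+b\Gamma'+c\Gamma''$ on blocks 1 and 2 is
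\begin{equation}\label{charp}
y^{m_2}(y^m-2by-a)-c^2 .
\end{equation}
The other characteristic polynomials below are found in the same way.

For $m\ge3$ and real $\gamma=O(\eps)$, the matrix $I+\imath\gamma\Gamma$ preserves the form, and
\begin{equation}\label{gauge}
(I+\imath\gamma\Gamma)^{-1}(N+E)(I+\imath\gamma\Gamma)=N+E+\imath\gamma(N\Gamma-\Gamma N)+O(\eps^2).
\end{equation}
The new term has the form $2\re(\imath\gamma x_{1,h}\bar x_{1,h-1})$. Thus the imaginary part of the coefficient of $x_{1,h}\bar x_{1,h-1}$ can be removed, up to $O(\eps^2)$, at the cost of moving all subspaces by $O(\eps)$.

Lower bounds are obtained by reversing the scaling. Let $S$ be admissible, let $S-N$ have only entries of order at least $\beta>1$, and take all $\tau_j=\delta\to0$. Then
\begin{equation}\label{reverse}
C_\delta=\delta DSD^{-1}=N+O(\delta^\beta).
\end{equation}
The invariant subspaces of $C_\delta$ are the subspaces $DM$ with $M$ invariant under $S$. If $DM$ is the graph of $Y$, then
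\begin{equation}\label{trace}
\delta\tr(S|_M)=\tr(C_\delta|_{DM})=O(\|Y\|+\delta^\beta).
\end{equation}
Hence \emph{the index is at least $\beta$ if $\tr(S|_M)\ne0$ for all $S$-invariant $M$ of the class.} We also need a way to single out one subspace.

\begin{lemma}\label{lemforce}
Let $S_0$ be any $\Delta$-Hermitian matrix with real spectrum, and let $M_0$ be an invariant maximal nonpositive subspace. Arbitrarily close to $S_0$ there are $\Delta$-Hermitian matrices whose only invariant maximal nonpositive subspace is $M_0$.
\end{lemma}
\begin{proof}
Put $W=M_0\cap M_0\op$, and write $M_0=W\oplus W_-$ and $M_0\op=W\oplus W_+$. Choose a neutral subspace $W'$ that is orthogonal to $W_\pm$ and dual to $W$. In a suitable basis of $W\oplus W_-\oplus W_+\oplus W'$,
\[
\Delta=\begin{bmatrix}0&0&0&I\\0&-I&0&0\\0&0&I&0\\I&0&0&0\end{bmatrix},\qquad
S_0=\begin{bmatrix}T&\ast&\ast&G\\0&A_-&0&\ast\\0&0&A_+&\ast\\0&0&0&T^\ast\end{bmatrix}
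\]
with $A_\pm$ and $G$ Hermitian. Perturb $T,A_-,A_+$ so that all their eigenvalues are real and distinct. Then replace $G$ by $G+\eta I$. For all but finitely many real $\eta$, each eigenvalue of $T$ gives one Jordan block of size two. Now every root subspace has exactly one invariant maximal nonpositive subspace, and $M_0$ is still invariant.
\end{proof}

\section{Stability indices for $\Delta$-Hermitian matrices}\label{sec3}
For a real eigenvalue $\omega$, let $m$ be the largest block size and $s$ the number of blocks of size $m$. If both parities occur, let $k$ be the largest block size for which $m-k$ is odd. Define
\[
\alpha_S(\omega)=\begin{cases}
m&\text{if all block sizes have the same parity},\\
\max\{m+k,\,2m-4\}&\text{if both parities occur, $m$ is odd and $s=1$},\\
\max\{m+k,\,2m-2\}&\text{otherwise}.
\end{cases}
\]

\begin{theorem}\label{thmS}
Let $C$ be a complex $\Delta$-Hermitian matrix whose real eigenvalues satisfy the sign condition, and let $M$ be an invariant maximal nonpositive or maximal nonnegative subspace. Then $M$ is $\alpha$-stable in problem {\rm(S)} if and only if {\rm(U$_\alpha$)} holds and $\alpha\ge\alpha_S(\omega)$ for every real eigenvalue $\omega$ of $C$.
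\end{theorem}

By Lemma~\ref{lemloc} we have to show that $V_+$ has index $\alpha_S$ for $N$. Let $Z:V_+\to V_0$ be the $V_0$-component of $Y$, and let $z$ be the restriction of $Z$ to weight $1/2$. All entries of $Y$ outside $z$ have $w-u\ge1$, so they are $O(\eps^{1/m})$ by Lemma~\ref{lemprior}. The block $z$ is present only when both parities occur, and then $\alpha_S>m$.

\subsection{Upper bounds}\label{subup}
We may assume that both parities occur. Put $\beta=\alpha_S/2\ge(m+1)/2$ and $\delta=\eps^{1/\beta}$. We show that $z=O(\delta^{1/2})$ for every invariant maximal nonpositive subspace of $N+E$. By \eqref{entries}, this holds if $\wh Y$ is bounded for a scaling with $\lambda_j=1$ on all even blocks. All scalings below have $\tau_j=O(\eps^{1/m})$, so Lemma~\ref{lemrem} applies.

\medskip\noindent
\emph{Case A: $m$ is even, or $s\ge2$, or $k=m-1$.}
Here $\beta\ge m-1$. Entries of order $m-1/2$ exist only if $k=m-1$, and then $\beta=m-1/2$. So all entries of order greater than $\beta$ have order $m$. They define a Hermitian form in the coordinates $x_{j,h}$ with $m_j=m$. A unitary recombination of these chains turns it into $\sum a_j|x_{j,h}|^2$, without changing $N$, $\Delta$ or the weights.

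Put $\wh a_j=a_j\delta^{-m}$. Declare block $j$ fast if $m_j=m$ and $|\wh a_j|\to\infty$, and slow otherwise. Put two fast blocks in the same group if $|\wh a_j|\asymp|\wh a_l|$. Give the blocks of a fast group a common scale $\lambda_j\asymp|\wh a_j|^{1/m}$, and give the slow blocks $\lambda_j=1$. Then
\begin{equation}\label{fast}
\wh C=B+N_{\rm slow}+R,\qquad B=\bigoplus_{j\ \rm fast}\lambda_j(N_j+\kappa_j\Gamma_j)\oplus0,
\end{equation}
where $\kappa_j=\wh a_j\lambda_j^{-m}$ has a nonzero limit. In Lemma~\ref{lemgraded} the limit of $K$ is block diagonal, and it is invertible on the fast groups. Hence $\wh Y$ is bounded and has a block diagonal limit. If $m$ is odd, the even blocks are slow and we are done.

Let $m$ be even. Then $V_0$ lies in the slow group. Let $P_+$ and $P_0$ be the coordinate projectors onto $V_+$ and $V_0$. Invariance of the graph gives
\[
\wh ZP_+\wh C(I+\wh Y)=P_0\wh C(I+\wh Y)=O(1).
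\]
Mark the fast parts by the subscript $f$. Since $\wh C=B+O(1)$, the fast columns of this equation give $\wh Z_fL_fT=O(1)$, where $T$ is the fast diagonal block of $P_+L^{-1}B(I+\wh Y)$. The limit of $T$ represents $\bigoplus_{i<g}S_i|_{M^i}$ and is invertible. Thus $\wh Z_fL_f=O(1)$. On a fast block $j$ we obtain $z=\tau_j^{1/2}O(\lambda_j^{-1})=O(\delta^{1/2})$, and on the slow blocks the bound follows as before.

\medskip\noindent
\emph{Case B: $m$ is odd, $s=1$ and $k\le m-3$.}
Here $m\ge5$ and $\beta\ge m-2$. There are no entries of order $m-1/2$. Entries of order $m-3/2$ exist only if $k=m-3$, and then $\beta=m-3/2$. So the entries of order greater than $\beta$ have order $m$ or $m-1$. They connect block 1 with itself and with the blocks of size $m-2$.

After a unitary recombination only one of the latter blocks, say block 2, is involved. If there is none, put $c=0$ and ignore block 2. By \eqref{gauge} we may assume that these entries form $a\Gamma+b\Gamma'+c\Gamma''$ with $a,b$ real and $c\ge0$. Put $\wh a=a\delta^{-m}$, $\wh b=b\delta^{1-m}$ and $\wh c=c\delta^{1-m}$. With $\lambda_j=1$ on all other blocks,
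\[
\wh C=\bigoplus_j\lambda_jN_j+\wh a\lambda_1^{-2h}\Gamma+\wh b\lambda_1^{1-2h}\Gamma'+\wh c\lambda_1^{-h}\lambda_2^{1-h}\Gamma''+R.
\]
It suffices to choose $\lambda_1,\lambda_2$ so that $\wh Y$ is bounded. Let
\[
\mu=\max\{|\wh a|^{1/m},\,|\wh b|^{1/(m-1)},\,\wh c^{\,1/(m-1)}\}.
\]
If $\mu$ is bounded, all blocks are slow and Lemma~\ref{lemgraph} applies. Otherwise $\mu\to\infty$, and there are three possibilities.

\smallskip
(B1) $\wh c\asymp\mu^{m-1}$. Let blocks 1 and 2 form one group, with $\lambda_1=\lambda_2=\mu$. The coefficient of $\Gamma''$ in $S_1$ is nonzero, so $S_1$ is invertible by \eqref{charp}. Lemma~\ref{lemgraded} applies.

\smallskip
(B2) $\wh c=o(\mu^{m-1})$ and $|\wh a|\asymp\mu^m$. Let block 1 be the first group, with $\lambda_1=\mu$; then $S_1$ is invertible. Consider the number $(\wh c^{\,2}\mu^{-m})^{1/(m-2)}=o(\mu)$. If it is bounded, let block 2 be slow. Otherwise take it as $\lambda_2$ and let block 2 be the second group.

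The coefficient of $\Gamma''$ in $K$ is $\wh c\,\mu^{-m/2}\lambda_2^{-(m-2)/2}$. It is bounded in the first case. In the second case it equals $1$, so $K_2$ is invertible by \eqref{charp}. The Schur complement adds only a multiple of $\Gamma_2$, which has positive order. Again $\wh Y$ is bounded.

\smallskip
(B3) $\wh c=o(\mu^{m-1})$ and $\wh a=o(\mu^m)$. Then $\wh b=\pm\mu^{m-1}$, and we take $\lambda_1=\mu$. The matrix $A=N_1\pm\Gamma'$ has the simple eigenvalue $0$, with eigenvector $f=e_{1,h}\mp e_{1,-h}$ and $[f,f]=\mp2$. It is invertible on the orthogonal complement $V^1$ of $f$ in block 1. We have
\[
\wh C=\mu A\oplus\bigoplus_{j>1}\lambda_jN_j+a'\Gamma+c'\lambda_2^{1-h}\Gamma''+R,
\]
where $a'=\wh a\mu^{-2h}=o(\mu)$ and $c'=\wh c\mu^{-h}=o(\mu^h)$. Let $V^1$ be the first group, with scale $\mu$. Treat $f$ as a further block, of size one and weight zero, with its own scale $\ell_f$ in $L$. Put $\nu=\max\{|a'|,(c')^{1/h}\}=o(\mu)$.
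\begin{itemize}
\item If $\nu$ is bounded, let $f$ and block 2 be slow.
\item If $\nu\to\infty$ and $c'\asymp\nu^h$, let them form one group, with $\ell_f=\lambda_2=\nu$.
\item If $\nu\to\infty$ and $c'=o(\nu^h)$, let $f$ form a group, with $\ell_f=\nu=|a'|$. Treat block 2 as in (B2), using the number $((c')^2/\nu)^{1/(m-2)}=o(\nu)$.
\end{itemize}
In $K$, the diagonal entry of $f$ is a fixed nonzero multiple of $a'/\ell_f$, and the couplings of $f$ with block 2 are fixed nonzero multiples of $c'\ell_f^{-1/2}\lambda_2^{-(m-2)/2}$, apart from contributions of $R$. Both numbers are bounded. The contributions of $\Gamma$ and $\Gamma''$ that involve $V^1$ have an extra factor $O((\ell_f/\mu)^{1/2})$ and tend to zero.

So $S_1=A|_{V^1}$, and the remaining $K_i$, $i<g$, are invertible as in (B1) and (B2). For $i\ge2$ the matrices $S_i$ satisfy the hypothesis of Lemma~\ref{lemgraph}, where the block $f$ may have the sign $-1$. Here we use that the limit of $R$ couples $f$ only from weights $\ge0$ and to weights $\le0$ of the other blocks.

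Let $v\in V_-$ lie in the limit subspace $\bigoplus M^i$. Write $v=v'+\xi f+v''$ with $v'\in M^1$ and $v''$ in the blocks $j>1$. Then $v'+\xi f\in V_-$ and $v''\in V_-$. If $[f,f]<0$, then $M^1\oplus\spn\{f\}$ is nonpositive and $A$-invariant, so $v'+\xi f=0$ by Lemma~\ref{lemgraph}(b). If $[f,f]>0$, then $\xi=0$ because $\xi f+v''$ is nonpositive, and $v'=0$ by the same lemma. In both cases $v=v''$, and Lemma~\ref{lemgraph}(b) for the groups $i\ge2$ gives $v=0$. Hence $\wh Y$ is bounded, and the upper bounds are proved.

\subsection{Lower bounds}
Suppose first that all sizes have the same parity and $m\ge2$. Take $S=N+\Gamma$, whose nonzero eigenvalues are the $m$th roots of unity. An invariant maximal nonpositive subspace $M$ carries one root from each nonreal conjugate pair. For even $m$ it also carries exactly one of $\pm1$. So $\re\tr(S|_M)$ is $\pm1$ or $\pm\frac12$, and the index is at least $m$ by \eqref{trace}.

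Now let both parities occur, and let block 2 have size $k$. We construct $S$ such that $S-N$ has only entries of order at least $\beta=\alpha_S/2$, together with a compact set of graphs on which $z\ne0$. Arbitrarily close to $S$ there will be $\Delta$-Hermitian matrices $S'$ whose invariant maximal nonpositive subspaces all lie in this set. If $\|S'-S\|\le\delta^{m+\beta}$, then \eqref{reverse} also holds for $S'$. By \eqref{entries}, every invariant maximal nonpositive subspace of the resulting matrix has $\|z\|\asymp\delta^{1/2}$. The index is therefore at least $2\beta$. The following four constructions cover all cases.

\medskip\noindent
\emph{(i) The bound $2m-1$ for $k=m-1$.}
Take $S'=S=N+\Gamma''$. On blocks 1 and 2 it permutes the $2m-1$ basis vectors cyclically. The other blocks are nilpotent and split off. Denote the odd and the even block among 1, 2 by $o$ and $e$.

Since $M$ is a graph, $M\op$ contains a vector $g\in e_{o,0}+V_-$. It has $[g,g]=1$ and $g_{e,-1/2}=-\bar z$. The invariant nonnegative subspace $M\op$ is spanned by eigenvectors. Those for nonreal eigenvalues are neutral, and the only real eigenvalue is $1$. Therefore $[S^mg,g]=[g,g]=1$.

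Number the basis vectors along the cycle modulo $2m-1$, with $e_{o,0}$ in position $0$. The form pairs positions $p$ and $-p$. The vector $g$ is supported on the positions $-h_o,\ldots,0$ and $h_o+1,\ldots,m-1$, the last being that of $e_{e,-1/2}$. As $m-2\le2h_o\le m-1$, two of these positions satisfy $p+q+m\equiv0$ only if $\{p,q\}=\{0,m-1\}$. Thus $[S^mg,g]=-2\re z$, and $\re z=-\frac12$.

\medskip\noindent
\emph{(ii) The bound $m+k$ for odd $m$ and $k\le m-3$.}
Take $S'=S=N+a\Gamma-\frac12\Gamma'+c\Gamma''$ with $a,c>0$, and put $p(y)=y^m+y-a$. For small $a$ the roots of $p$ are simple. One of them, $y_0\asymp a$, is real, and the others are nonreal with modulus close to $1$.

On blocks 1 and 2 the eigenvalues solve $y^kp(y)=c^2$, and the other blocks split off. Let $c\to0$. The eigenvalues are simple, $k$ of them tend to $0$, and $m$ of them tend to the roots of $p$. By counting signatures, $M$ carries $k/2$ of the former and $h$ of the latter, one from each nonreal pair. Let $q$ be the monic polynomial whose roots are the limits of these $h$ eigenvalues.

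An eigenvector for $y$ has $x_{j,w}=y^{h_j-w}u_j$ for $w\ge0$, where $cu_1=y^ku_2\ne0$. The relation $x_{1,0}=ZP_+x$ on $M$ reads $\phi(y)u_1=\psi(y)u_2$. Here $\phi$ is monic of degree $h$ and $\psi(y)=zy^{k/2-1}+\text{lower terms}$. Both polynomials stay bounded, by Lemma~\ref{lemgraph}.

At the $h$ large eigenvalues $\phi=c\psi/y^k$, so $\phi\to q$. At the $k/2$ small ones $\psi/c=\phi/p$. So $z/c$ is a divided difference of $\phi/p$, and it tends to the coefficient of $y^{k/2-1}$ in the Taylor series of $q/p$ at $0$. This coefficient is
\[
-\sum_{p(\xi)=0}\frac{q(\xi)}{p'(\xi)}\,\xi^{-k/2}.
\]
For small $a$ the term $\xi=y_0$ dominates, so the sum is nonzero for each of the finitely many choices of $q$. Fix such an $a$, and then a small $c$. Then $z\ne0$ for every $M$.

\medskip\noindent
\emph{(iii) The bound $2m-2$ for even $m\ge4$.}
Take $S=N+\Gamma'$. Its root subspace at $0$ is spanned by $f=e_{1,h}-e_{1,-h}$ and the blocks $j>1$, and $[f,f]=-2$. Let $M_0$ be spanned by $f+e_{2,0}$ and the basis vectors of positive weight in the blocks $j>1$. It is invariant and maximal nonpositive in this root subspace. Lemma~\ref{lemforce} gives matrices $S'$ whose invariant maximal nonpositive subspaces are exactly $M'\oplus M_0$. Here $M'$ runs through the compact set of such subspaces for the invertible part of $S$, and $\dim M'=m/2-1$.

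The vector of $M'\oplus M_0$ with $V_+$-component $e_{1,1/2}$ is $v'+\xi(f+e_{2,0})$, where $v'\in M'$ and $\xi$ is an entry of $z$. If $\xi=0$, then $v',Sv',\ldots,S^{m/2-1}v'$ have the distinct highest weights $1/2,\ldots,h$. They are $m/2$ independent vectors in $M'$, which is impossible.

\medskip\noindent
\emph{(iv) The bounds $2m-4$ and, if $s\ge2$, $2m-2$ for odd $m\ge5$.}
For the first bound let $W$ be block 1. For the second let $W$ be the sum of block 1 and another block of size $m$, say block 3. Let $S-N$ have the form
\[
|x_{1,h-1}|^2\qquad\text{or}\qquad |x_{3,h}|^2+2\re(x_{1,h}\bar x_{3,h-1}),
\]
respectively. The orders are at least $m-2$ and $m-1$. The characteristic polynomial of $S|_W$ is $y^m-y^2$ or $y^{2m}-y^m-y^2$, and its kernel is spanned by $e_{1,h}$ or $e_{1,h}-e_{3,-h}$. So $S|_W$ has a single Jordan block at $0$, of size two.

Replacing $S|_W$ by $-PS|_WP$, where $Pe_{j,w}=(-1)^we_{j,w}$, preserves $N$ and the orders and changes the sign of this block. We may thus assume that it has a basis $g_2$, $g_1=Sg_2$ of neutral vectors with $[g_1,g_2]=-1$. Let $M_0$ be spanned by
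\[
e_{2,-1/2}+g_2,\qquad e_{2,1/2}+g_1,
\]
and all basis vectors of positive weight outside $W$ other than $e_{2,1/2}$. It is invariant and maximal nonpositive in the root subspace of $S$ at $0$. As in (iii), only the subspaces $M'\oplus M_0$ have to be considered.

Take the vector of $M'\oplus M_0$ with $V_+$-component $e_{2,1/2}$. Its component in $W$ is $v=v'+g_1+\xi g_2\ne0$ with $v'\in M'$. If $z=0$, then $v\in V_-$, and its highest weight $-w$ is a negative integer. Since $S^2g_1=S^2g_2=0$,
\[
[S^{2w}v,v]=[S^wv',S^wv']\le0 .
\]
This contradicts Lemma~\ref{lemgraph}(a). The proof of Theorem~\ref{thmS} is complete. \qed

\begin{remark}
For even $m\ge4$, one block of size $m$ has index $m$. Adding a single block of size one raises the index to $2m-2$, which is larger than the order of the matrix. The leading perturbation $\Gamma'$ in (iii) has no entry of order $m$, so it violates the generic condition of \cite{Xu25}.
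\end{remark}

\section{Stability indices for Hamiltonian matrices}\label{sec4}
Let $H$ be Hamiltonian, $C=-\imath H$ and $\Delta=-\imath J_n$. An imaginary eigenvalue $\imath\omega$ of $H$ satisfies the sign condition if $\omega$ does for $C$. The subspace $\cU$ now belongs to the eigenvalues of $H$ in the open left half plane.

If $H$ has an invariant Lagrangian subspace, the form has signature zero on each $\cR_\omega$. Under the sign condition this means that all blocks have even size. Replacing $\Delta$ by $-\Delta$ on $\cR_\omega$ if necessary, we again have all $\sigma_j=1$. Now $V_0=\{0\}$, and Lemma~\ref{lemprior} gives $Y=O(\eps^{1/m})$ for every invariant Lagrangian subspace of $N+E$. For $m\ge4$ a suitable choice of the subspace does better.

\subsection{Complex case}
\begin{theorem}\label{thmL}
Let $H$ be a complex Hamiltonian matrix whose imaginary eigenvalues satisfy the sign condition, and let $M$ be an invariant Lagrangian subspace. Then $M$ is $\alpha$-stable in problem {\rm(L)} if and only if {\rm(U$_\alpha$)} holds and, for every imaginary eigenvalue,
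\[
\alpha\ge\max\{2,\,m-1\},
\]
where $m$ is the largest size of a Jordan block of that eigenvalue.
\end{theorem}
\begin{proof}
We work with $N$. For $m=2$ the upper bound is Lemma~\ref{lemprior}, and the lower bound follows from \eqref{trace} with $S=N-\Gamma$. Let $m\ge4$.

\emph{Lower bound.} Take $S=N-c\Gamma-\frac12\Gamma'$. Its nonzero eigenvalues are the roots of
\begin{equation}\label{trin}
y^m+y+c .
\end{equation}
Let $c_0=-\min_{y\in\mathbb R}(y^m+y)$. For $c>c_0$ there are no real roots, so $S$ is admissible. A multiple root satisfies $(1-1/m)y=-c$ and is real. So for $c=c_0$ there is one real double root, and the other roots are simple and nonreal.

As $c\downarrow c_0$, two roots have imaginary parts of modulus $\asymp(c-c_0)^{1/2}$, and the others are analytic in $c$. Fix $c$ slightly larger than $c_0$. Then every choice of one root from each conjugate pair has a sum with nonzero imaginary part. By \eqref{trace} the index is at least $m-1$.

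\emph{Upper bound.} Put $\beta=m-1$ and $\delta=\eps^{1/\beta}$. Fix a set $\Omega$ of roots of $y^m=-1$ such that
\begin{equation}\label{omega}
\Omega\text{ contains exactly one root of each conjugate pair},\qquad\sum_{y\in\Omega}y=0 .
\end{equation}
The roots of $y^{m/2}=\imath$ form such a set.

Let the graph of $Y$ be any invariant Lagrangian subspace of $N+E$. For $x\in\ker N$ and $v=x+Yx$ we have $[(N+E)v,v]=0$ and $[Nv,v]=\sum_j|v_{j,-1/2}|^2$. Hence
\begin{equation}\label{neg}
[E(x+Yx),x+Yx]\le0\qquad(x\in\ker N).
\end{equation}
Only entries of order $m$ exceed $\beta$, so we can bring $\wh C$ to the form \eqref{fast}. By Lemma~\ref{lemprior}, $Ye_{j,h}=O(\eps^{1/2})$. So \eqref{neg} gives $a_j\le O(\eps^{3/2})=O(\delta^m)$. On the fast blocks we therefore have $\kappa_j=-\rho_j^m$, where $\rho_j$ has a positive limit.

The matrix $B$ is diagonalizable by a similarity of bounded condition number. The distance between $\Sigma=\bigcup_{j\ \rm fast}\lambda_j\rho_j\Omega$ and the rest of $\Lambda(B)$, which lies in $\overline\Sigma\cup\{0\}$, tends to infinity, while $\wh C=B+O(1)$. By standard perturbation theory \cite[Chapter V]{SteS90}, $\wh C$ has a spectral subspace $\cN$ with eigenvalues within $O(1)$ of $\Sigma$, and its gap to the spectral subspace of $B$ for $\Sigma$ tends to zero. These eigenvalues are nonreal and contain no conjugate pair, so $\cN$ is neutral. If $M_1$ is any invariant Lagrangian subspace of $\wh C$, then
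\begin{equation}\label{reduce}
\wh M=\cN+(M_1\cap\cN\op)
\end{equation}
is invariant and neutral, and it has the dimension of $M_1$. We show that this Lagrangian subspace gives $Y=O(\delta)$.

As in Case A of Section~\ref{subup}, $\wh M$ is the graph of a bounded $\wh Y$ with a block diagonal limit. For fast $j$ let the graph of $Y_j^0$ be the spectral subspace of $N_j-\rho_j^m\Gamma_j$ for $\rho_j\Omega$. For slow $j$ put $Y_j^0=0$. Let $\Xi=\wh Y-\bigoplus Y_j^0$, with blocks $\Xi_{lj}$. Since $\wh M\supseteq\cN$, we have $\Xi_{lj}\to0$ unless $l$ and $j$ are both slow.

Subtract the Riccati equation for the $B$-invariant graph of $\bigoplus Y_j^0$ from that for the $\wh C$-invariant graph of $\wh Y$. This gives
\begin{equation}\label{sylv}
\lambda_lT_l'\Xi_{lj}-\lambda_j\Xi_{lj}T_j-\sum_{p\ \rm fast}\lambda_p\Xi_{lp}G_p\Xi_{pj}=O(1).
\end{equation}
Here $G_p$ is the part of $N_p$ from $V_-$ to $V_+$. For fast $j$ the matrices $T_j,T_j'$ converge and have the spectra $\rho_j\Omega$ and $\rho_j\overline\Omega$. For slow $j$ they are zero.

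If $l$ or $j$ is fast, the linear operator in \eqref{sylv}, divided by $\max\{\lambda_l,\lambda_j\}$, has an invertible limit. Let $\eta$ be the maximum of $\max\{\lambda_l,\lambda_j\}\|\Xi_{lj}\|$ over these pairs. The sum in \eqref{sylv} is $o(1)\eta$, so $\eta\le O(1)+o(1)\eta$ and $\eta$ is bounded. In particular
\begin{equation}\label{xi}
(\lambda_l\lambda_j)^{1/2}\,\Xi_{lj}=O(1)\qquad\text{for all }l,j.
\end{equation}

For fast $j$, the entry of $Y_j^0$ from weight $1/2$ to weight $-1/2$ equals $\tr T_j=\rho_j\sum_{y\in\Omega}y=0$. By \eqref{entries} and \eqref{xi}, all entries of $Y$ with $w-u=1$ are $O(\delta)$. The others are $O(\eps^{2/m})=O(\delta)$ by Lemma~\ref{lemprior}.
\end{proof}

\subsection{Real case}
\begin{theorem}\label{thmR}
Let $H$ be a real Hamiltonian matrix whose imaginary eigenvalues satisfy the sign condition, and let $M$ be a real invariant Lagrangian subspace. For an imaginary eigenvalue $\imath\omega$ whose largest block size $m$ occurs $s$ times, put
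\[
\alpha_R(\omega)=\begin{cases}
\max\{2,m-1\}&\text{if }\omega\ne0,\\
m&\text{if $\omega=0$ and $m$ is a power of two},\\
m-1&\text{if $\omega=0$, $m$ is not a power of two and $s\ge2$},\\
m-2&\text{if $\omega=0$, $m$ is not a power of two and $s=1$}.
\end{cases}
\]
Then $M$ is $\alpha$-stable in problem {\rm(R)} if and only if {\rm(U$_\alpha$)} holds and $\alpha\ge\alpha_R(\omega)$ for every imaginary eigenvalue $\imath\omega$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lemloc} and Theorem~\ref{thmL}, only $\omega=0$ remains. The real canonical form \cite{Tho91} provides mutually orthogonal real chains $Hf_{j,w}=f_{j,w+1}$ whose only nonzero products are $f_{j,-w}^TJ_nf_{j,w}=\pm(-1)^{w-1/2}$, with a sign that depends on $j$ only. The vectors $e_{j,w}=(-\imath)^{w-1/2}f_{j,w}$ form a basis as in Proposition~\ref{procan}, and $\bar e_{j,w}=(-1)^{w-1/2}e_{j,w}$.

Thus $E$ comes from a real perturbation of $H$ exactly when its entries of even order are real and those of odd order are imaginary. Conjugation maps the eigenvalue $y$ of $N+E$ to $-\bar y$, and it commutes with the scalings.

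\emph{Lower bounds.} Let $m$ be a power of two and $S=N-\Gamma$. A real invariant Lagrangian subspace carries a set of roots of $y^m=-1$ that contains one root of each conjugate pair and is closed under $y\mapsto-\bar y$. So it contains exactly one root of each pair $\pm y$. Its sum is $e^{\imath\pi/m}\sum_{j=0}^{m/2-1}\pm\zeta^j$ with $\zeta=e^{2\pi\imath/m}$. This is nonzero, since $\zeta$ has degree $m/2$ over $\mathbb Q$. By \eqref{trace} the index is at least $m$.

Let $m\ge6$, and let blocks 1 and 2 both have size $m$. Use the orthogonal chains $(e_{1,w}\pm\imath e_{2,w})/\sqrt2$, whose spans are conjugate. Let $S$ act on them as $N-c\Gamma\mp\frac12\Gamma'$, with $c$ as chosen after \eqref{trin}, and as $N$ on the other blocks. This $S$ is admissible, and the polynomials $y^m\pm y+c$ have no common root. On a real invariant Lagrangian subspace the trace of $S$ is $\xi-\bar\xi$, where $\xi$ is a sum of one root from each conjugate pair of \eqref{trin}. It is nonzero, so the index is at least $m-1$.

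For $m\ge6$ and $s=1$, let $S-N$ have the form $-|x_{1,h-1}|^2-c|x_{1,h}|^2$ with $c>0$. Then $S$ is admissible, and its nonzero eigenvalues are the roots of $y^m+y^2+c$. At $c=0$ this polynomial has one real double root, and its other roots are simple and nonreal. The argument after \eqref{trin} shows that the index is at least $m-2$.

\emph{Upper bounds.} The bound $m$ is Lemma~\ref{lemprior}. Suppose that $m$ has an odd divisor $r\ge3$, so that $m\ge6$. Put
\[
\Omega=\{y:\ y^m=-1,\ \im y^r>0\}.
\]
As $m/r$ is even, $y^r$ is not real when $y^m=-1$. Also, $\Omega$ is invariant under multiplication by the $r$th roots of unity. So \eqref{omega} holds, and in addition $\Omega=-\overline\Omega$.

In the proof of Theorem~\ref{thmL}, the entries of order $m$ now form a real symmetric matrix, so the chains can be recombined by a real orthogonal matrix. The subspace $\cN$ is real, and so is \eqref{reduce} if $M_1$ is real. This gives the bound $m-1$.

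Finally let $s=1$, and take $\beta=m-2$ and $\delta=\eps^{1/\beta}$. The coefficient of $x_{1,h}\bar x_{1,h-1}$ is imaginary and is removed by \eqref{gauge}, which is a real similarity. The other entries of order greater than $\beta$ are $a\Gamma$ and the coefficients $c_l$ of $x_{1,h}\bar x_{l,h-1}$ with $m_l=m-2$, together with their conjugates. We apply \eqref{neg} and the Cauchy--Schwarz inequality to $e_{1,h}$ and $e_{l,h-1}$. As $Ye_{l,h-1}=O(\eps^{1/2-1/m})$,
\[
a\le O(\eps^{3/2}),\qquad c_l=O\bigl(\eps^{1/2}(|a|+\eps^{3/2})^{1/2}+\eps^{3/2-1/m}\bigr).
\]
Since $m\ge6$, we have $\eps^{3/2}\le\delta^m$ and $\eps^{3/2-1/m}\le\delta^{m-1}$. So $\wh a=a\delta^{-m}$ is bounded above, and $c_l\delta^{1-m}=O(1+|\wh a|^{1/2})$. If $\wh a$ is bounded, all blocks are slow, $\wh Y$ is bounded, and $Y=O(\delta)$.

Otherwise let block 1 be the only fast block, with scale $\lambda=|\wh a|^{1/m}$. Then \eqref{fast} holds with additional entries of size $O(\lambda^{1/2})$. They map $V_+$ to $V_-$ and connect block 1 with slow blocks. In Lemma~\ref{lemgraded} the matrix $K$ is still bounded, and the Schur complement adds only entries of order $m-2$. The subspace $\cN$ exists as before, because the spectral separation is $\asymp\lambda$.

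So the subspace \eqref{reduce} again has a bounded $\wh Y$, and $\Xi_{lj}\to0$ if $l=1$ or $j=1$. Equation \eqref{sylv} is unchanged for $l=j=1$ and gives $\Xi_{11}=O(\lambda^{-1})$. If exactly one of $l,j$ equals $1$, its right side becomes $O(\lambda^{1/2})$, and it gives $\Xi_{lj}=O(\lambda^{-1/2})$. Hence \eqref{xi} holds, and $Y=O(\delta)$ follows as before.
\end{proof}

\subsection{Algebraic Riccati equations}
Consider, over the complex field,
\begin{equation}\label{are}
F^\ast X+XF+XGX+Q=0,\qquad G=G^\ast,\quad Q=Q^\ast .
\end{equation}
A Hermitian $X$ solves \eqref{are} exactly when its graph is invariant under $H=\left[\begin{smallmatrix}F&G\\-Q&-F^\ast\end{smallmatrix}\right]$. Suppose that $G$ is semidefinite, $(F,G)$ is controllable and $X$ is a Hermitian solution. Then the Jordan blocks of $H$ at an imaginary eigenvalue have twice the sizes of those of $F+GX$, and they all have the same sign; see \cite[Chapter 7]{LanR95}, and also \cite[Theorem 3.1]{MehX23} and \cite[Section 4.3]{Xu25}. We call $X$ \emph{almost stabilizing} if $\Lambda(F+GX)$ lies in the closed left half plane.

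\begin{corollary}\label{corare}
Let $G$ be semidefinite and $(F,G)$ controllable, and let $X$ be an almost stabilizing Hermitian solution of \eqref{are}. Let $d\ge1$ be the largest size of a Jordan block of $F+GX$ at an imaginary eigenvalue. Perturb $F,G,Q$ by at most $\eps$, with $G$ and $Q$ only required to stay Hermitian. If $\eps$ is small and the perturbed equation has a Hermitian solution, then
\begin{enumerate}
\item[(a)] it has an almost stabilizing Hermitian solution, and every such solution satisfies $\|\wt X-X\|=O(\eps^{1/(2d)})$;
\item[(b)] it has a Hermitian solution with $\|\wt X-X\|=O(\eps^{1/\max\{2,2d-1\}})$.
\end{enumerate}
For each equation satisfying these hypotheses, neither exponent can be increased.
\end{corollary}
\begin{proof}
The graph of $X$ contains $\cU$, so (U$_\alpha$) holds for all $\alpha$. Nearby Lagrangian subspaces are graphs of Hermitian matrices $\wt X$, with gap $\asymp\|\wt X-X\|$. Part (b) and its sharpness are thus Theorem~\ref{thmL} with $m=2d$.

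For (a), apply \eqref{reduce} with $\cN$ the spectral subspace of the perturbed Hamiltonian matrix for the open left half plane. This gives an invariant Lagrangian subspace with spectrum in the closed left half plane. In the decomposition of Lemma~\ref{lemloc}, every such subspace contains the perturbed $\cU$, and its other parts obey Lemma~\ref{lemprior}. This proves (a). For sharpness take $S=N-\Gamma$ at an eigenvalue with $m=2d$. The almost stabilizing solution carries the roots of $y^m=-1$ in the upper half plane. Their sum is nonzero, and \eqref{trace} applies.
\end{proof}

\section{Conclusions}\label{sec5}
Under the sign condition, the contribution of a critical eigenvalue to the stability index has been determined for maximal semidefinite subspaces of complex $\Delta$-Hermitian matrices and for Lagrangian subspaces of complex and real Hamiltonian matrices. In each case it depends only on the Jordan block sizes. Blocks of different parity can make a semidefinite subspace much more sensitive than the eigenvalues. In the complex Lagrangian case with $m\ge4$, the nearest subspace is less sensitive than they are. The constants in the bounds come from compactness arguments and are not explicit. The remaining real structures of \cite{RanR08} would need a separate analysis.

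\end{document}
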